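# On the Convergence of FedAvg When the Weights Do Not Sum to One

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2020) proposed a version of `FedAvg`, called Scheme II, that samples devices uniformly and combines their models with inverse-probability weights. The rule is unbiased, but on unbalanced data the sum $Z$ of its weights is random, and they observed that it becomes unstable. We determine what the algorithm computes in this case. Under any vanishing learning rate, the iterates converge in probability to the origin, whatever the data. If the learning rates are not summable, the iterates are also almost surely unbounded, although for ridge regression their mean converges to the optimum. Our main result describes every deterministic average of the iterates: on ridge regression, an iterate given weight $a$ is worth $\log(1/a)/H$ rounds of full-participation `FedAvg` started from zero, where $H=\mathbb E[Z\log Z]$. The running average therefore has a phase transition at learning rates of order $1/\log t$. For regularized logistic regression, the same theorem shows that the average learns only the direction of the gradient at the origin. Finally, we optimize over schedules and averages. The error $c_*/R$ that `FedAvg` attains after $R$ rounds on quadratics becomes $c_*H/\log R$, and this constant is sharp. For general smooth and strongly convex losses, no schedule and no average guarantee convergence.

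## 1 Introduction

In federated learning, a server trains a model on data that remain on many devices. The standard algorithm is `FedAvg` (McMahan et al., 2017), in which devices run several steps of SGD and the server combines the resulting models. Two features of the setting make the combination step delicate.

First, only some devices respond in each round, and the server may be unable to choose them. Second, devices hold different amounts of data, so they should not count equally. The usual statistical answer to both difficulties is to divide each device's weight by its probability of responding. The new global model is then an unbiased estimate of the model that full participation would have produced.

This rule is Scheme II of Li et al. (2020). They proved that it converges when the data are balanced, in which case the weights sum to one. On unbalanced data, their experiments show a loss that fluctuates without converging, and they avoid the problem by rescaling the local objectives. Later theory for general sampling applies the weights to model *differences* (Fraboni et al., 2022), which also avoids it. Remedies are therefore known. What seems not to have been asked is what the unbiased rule itself does. Since its error has mean zero in every round, can that error be averaged away, and at what price?

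**Notation.** There are $N$ devices, $E$ local steps per round, and $R$ rounds. We write $w_t$ for the global model after $t$ rounds, $h_t$ for the sum of the $E$ learning rates in round $t$, and $Z$ for the sum of the aggregation weights in a round. The running average is $\bar w_R=\frac1R\sum_{t=1}^R w_t$.

**Contributions.** We answer these questions for bounded, nonnegative, unbiased weights with a random sum. The governing constant is the entropy $H=\mathbb E[Z\log Z]>0$.

Theorem 1 describes the last iterate. With the schedule of Li et al. and a ridge regression problem whose optimum $w^*$ is nonzero, three things happen at once:
$$
\mathbb E w_t\to w^*,\qquad w_t\to0\ \text{ in probability},\qquad \limsup_t\|w_t\|=\infty\ \text{ almost surely}.
$$

Theorem 2 gives a non-asymptotic formula for any weighted average $\sum_t a_tw_t$. An iterate with weight $a_t$ retains the progress of its last $\log(1/a_t)/H$ rounds and loses everything earlier. For ridge regression with Hessian $A$, it follows that
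$$
h_t\log t\to c\quad\Longrightarrow\quad \bar w_R\to\big(I-e^{-cA/H}\big)w^*\ \text{ in probability}.
$$
The learning rate must thus decay more slowly than $1/\log t$ for the average to be consistent.

Theorems 3 and 4 show that tuning cannot remove these effects. On quadratics, the best attainable worst-case error is of order $1/\log R$, and we find the exact constant. On general losses the error need not vanish, even when all devices have the same objective. Table 1 summarizes the results on averaging.

| Losses | Learning rates | Output | Behavior |
|---|---|---|---|
| Smooth, strongly convex | $h_t\log t\to0$ | $\bar w_R$ | tends to $0$ |
| Ridge | $h_t\log t\to c$ | $\bar w_R$ | tends to $(I-e^{-cA/H})w^*$ |
| Regularized logistic or softmax | $h_t\log t\to c$ | $\bar w_R$ | tends to a multiple of $-\nabla F(0)$ |
| Quadratic, $E\ge2$, worst case | best possible | best average | error $\sim c_*H/\log R$ |
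| Smooth, strongly convex, worst case | best possible | best average | error $\Omega(1)$ |

*Table 1: `FedAvg` with unbiased weights whose sum is random. Limits are in probability.*

**Paper organization.** Section 2 defines the algorithm. Section 3 states the limit theorems, and Section 4 treats optimal tuning. Section 5 compares with earlier work. The appendices contain all proofs.

## 2 FedAvg with Unnormalized Weights

**Problem formulation.** We minimize $F=\sum_{k=1}^Np_kF_k$ over $\mathbb R^d$, where $N\ge2$, $p_k>0$ and $\sum_kp_k=1$. The minimizer is $w^*$ and the minimum is $F^*$. Each local objective has the form $F_k(w)=\mathbb E_\xi F_k(w,\xi)$, where $\xi$ ranges over a finite set. It may be a single sample, a minibatch, or the whole local dataset.

**Algorithm description.** In round $t=0,1,\dots$, device $k$ starts from $w_t$ and takes $E$ steps of SGD. It uses fresh independent samples and deterministic learning rates $\eta_{t,1},\dots,\eta_{t,E}$, whose sum is $h_t$. Call the result $\Phi_t^k(w_t)$. The server sets
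$$
w_{t+1}=\sum_{k=1}^N\omega_t^k\,\Phi_t^k(w_t),\qquad Z_t=\sum_{k=1}^N\omega_t^k. \tag{1}
$$
Inactive devices have weight zero. The starting point $w_0$ is deterministic.

**Scheme II.** Here a set $\mathcal S_t$ of $K$ devices is drawn uniformly without replacement, and $\omega_t^k=\frac NKp_k\mathbb 1\{k\in\mathcal S_t\}$. The variance formula for sampling without replacement gives
$$
\operatorname{Var}(Z_t)=\frac{N-K}{K(N-1)}\Big(N\sum_kp_k^2-1\Big).
$$
So $Z_t$ is random exactly when $K<N$ and the data are unbalanced.

**Independent participation.** Suppose instead that device $k$ responds independently with probability $\pi_k\in(0,1)$ and then receives weight $p_k/\pi_k$. In this case $Z_t$ is random even on balanced data. Our results cover this rule too.

## 3 Convergence Analysis

### 3.1 Notation and Assumptions

**Assumption 1.** Every $F_k(\cdot,\xi)$ is $L$-smooth and $\mu$-strongly convex, and all learning rates lie in $[0,1/L]$.

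**Assumption 2.** The vectors $\omega_t$ are iid, bounded, nonnegative, and independent of the samples. They satisfy $\mathbb E\omega_t^k=p_k$, and their sum $Z$ is not almost surely $1$.

Since $\mathbb EZ=1$, strict convexity gives
$$
v:=\operatorname{Var}(Z)>0,\qquad H:=\mathbb E[Z\log Z]>0,
$$
with the convention $0\log0=0$. Some results also require the losses to be quadratic at infinity.

**Assumption 3.** For every $k$ and $\xi$ there is a symmetric matrix $A_{k,\xi}$ with $\mu I\preceq A_{k,\xi}\preceq LI$ such that $\nabla F_k(w,\xi)-A_{k,\xi}w$ is bounded in $w$.

The three model problems named by Li et al. satisfy Assumptions 1 and 3: linear regression, logistic regression and softmax classification, each with $\ell_2$ regularization. Under Assumption 3, define
$$
A=\sum_kp_k\mathbb E_\xi A_{k,\xi},\qquad b=-\nabla F(0),\qquad w^\circ=A^{-1}b,\qquad x(\tau)=(I-e^{-\tau A})w^\circ,
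$$
and put $x(\infty)=w^\circ$. The curve $x$ is the gradient flow, started at zero, of the quadratic $\frac12w^\top Aw-b^\top w$. This quadratic has the gradient of $F$ at the origin and the curvature of $F$ at infinity. For quadratic losses, $w^\circ=w^*$.

Throughout, $C$ and $O(\cdot)$ denote constants that may depend on the problem, on $E$, on the law of $\omega_t$, and on the constant $\Lambda$ in (2) below. They do not otherwise depend on the schedule, and they do not depend on $R$ or on the averaging weights.

### 3.2 Convergence Result: The Last Iterate

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $w^*\ne0$, and suppose $h_t\to0$. The following hold for every $w_0$.*

1. *$w_t\to0$ in probability. If $h_t\log t\to0$, then also $\bar w_R\to0$ in probability.*
2. *If $\sum_th_t<\infty$, then $w_t\to0$ almost surely.*
3. *If $\sum_th_t=\infty$, then $\limsup_t\|w_t\|=\infty$ almost surely, and*
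$$
\lim_{t\to\infty}\frac1t\log\big(\mathbb EF(w_t)-F^*\big)=\log(1+v).
$$
4. *If $\sum_th_t=\infty$ and Assumption 3 holds, then $\mathbb Ew_t\to w^\circ$.*

Even a run started at $w^*$ collapses to the origin. The condition $\sum_th_t=\infty$, which SGD needs in order to reach the optimum, is here exactly the condition for arbitrarily large excursions.

### 3.3 Convergence Result: Averaged Iterates

Call a schedule *regular* if every $h_t$ is positive and, for some $\Lambda\ge1$,
$$
h_s\le\Lambda\,h_t\,e^{\mu(h_{s+1}+\dots+h_t)}\qquad\text{for all }s<t. \tag{2}
$$
Roughly, $h_t$ may not fall faster than $1/(\mu t)$. Increases are unrestricted. It suffices that $h_t/h_{t+1}\le e^{\mu h_{t+1}}$ for all large $t$. This covers constant schedules, $h_t\propto(t+2)^{-\alpha}$ with $0<\alpha<1$, and $h_t\propto\log^{-\alpha}(t+2)$ with $\alpha>0$.

It also covers the schedule of Li et al., whose $i$-th learning rate is $2/(\mu(\gamma+i))$ with $\gamma\ge E$. Indeed, with $y=t+\gamma/E\ge1$,
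$$
\frac{h_t}{h_{t+1}}\le1+\frac1y\le\Big(\frac{y+2}{y+1}\Big)^2\le e^{\mu h_{t+1}}.
$$

**Theorem 2.** *Let Assumptions 1 to 3 hold, let $w_0=0$, and let the schedule be regular. Let $a_1,\dots,a_R\ge0$ be deterministic weights summing to one. For $a_t>0$ put*
$$
n_t=\min\Big\{t,\Big\lfloor\frac{\log(1/a_t)}H\Big\rfloor\Big\},\qquad \tau_t=h_{t-1}+\dots+h_{t-n_t}.
$$
*Then*
$$
\mathbb E\min\Big\{1,\ \Big\|\sum_ta_tw_t-\sum_ta_t\,x(\tau_t)\Big\|\Big\}\le C\Big(\sum_ta_th_{t-1}\Big)^{1/2}. \tag{3}
$$

For quadratic losses, $x(\tau_t)$ is within $C\sqrt{h_{t-1}}$ of the output of full-participation, full-gradient `FedAvg` restarted from zero $n_t$ rounds earlier (Lemma 4). The choice $a_R=1$ gives $n_R=0$ and recovers the collapse of the last iterate. Uniform weights give a phase transition.

**Corollary 1.** *In the setting of Theorem 2, suppose $h_t\to0$ and $h_t\log t\to c\in[0,\infty]$. Then $\bar w_R\to x(c/H)$ in probability.*

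### 3.4 Discussions

**The role of $H$.** An update made $j$ rounds ago has since been multiplied by $j$ independent copies of $Z$. Their product has mean one but is typically exponentially small. Its mean comes from rare outcomes on which it is about $e^{jH}$, and an average of $R$ iterates sees such outcomes only when $jH\lesssim\log R$. Appendix B makes this precise. For Scheme II, $H$ is the Kullback–Leibler divergence, relative to uniform sampling, of the design that selects $\mathcal S$ with probability proportional to $\sum_{k\in\mathcal S}p_k$ (Midzuno, 1952).

**Choice of learning rate.** Li et al. showed that with $E>1$ the learning rate must decay to remove the bias of local steps. Corollary 1 imposes an opposing requirement. On ridge regression with $w^*\neq0$, among the schedules it covers, $\bar w_R$ is consistent if and only if $h_t\log t\to\infty$. By Theorem 1, every polynomial decay sends $\bar w_R$ to zero.

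**Choice of loss.** For logistic regression with features $z$, labels $y=\pm1$ and penalty $\frac\mu2\|w\|^2$, we have $A=\mu I$ and $b=\frac12\mathbb E[yz]$. Hence $x(\tau)=(1-e^{-\mu\tau})\mathbb E[yz]/(2\mu)$. When the classes have equal mass, this is a multiple of the difference of the class means. The limit of $\bar w_R$ depends on the examples through this vector alone.

**The observed instability.** The experiments of Li et al. use learning rates proportional to $1/(1+t)$. For such rates, Theorem 1 gives a loss that tends to $F(0)$ in probability and yet spikes infinitely often, in agreement with the fluctuations they report. Part 3 also shows that their bound on the second moments of the gradients cannot hold along these trajectories.

## 4 Limits of Learning Rate Tuning

We now allow arbitrary schedules, regular or not, tuned to the problem and the horizon. Let $w_0=0$ and define
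$$
\mathcal E(R)=\inf\ \mathbb E\Big\|\sum_{t=1}^Ra_tw_t-w^*\Big\|.
$$
The infimum is over deterministic probability vectors $a$ and deterministic learning rates in $[0,1/L]$ that are constant within each round. Without the last restriction, one could set all but one rate per round to zero and reduce to $E=1$.

When all sample losses are quadratic, put
$$
\lambda=\lambda_{\min}(A),\qquad D=\sum_kp_k\nabla^2F_k\,\nabla F_k(w^*),\qquad c_*=\frac{2(E-1)\|D\|}{E\lambda^2}.
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *For every quadratic problem, $\limsup_{R}\mathcal E(R)\log R\le c_*H$.*
2. *Let $E\ge2$ and $d=1$. Take $F_1(w)=(w-1)^2$ and $F_k(w)=w^2/2$ for $k\ge2$, with exact gradients and $L=2$. Then $c_*>0$ and*
$$
\mathcal E(R)\sim\frac{c_*H}{\log R}.
$$
*With full participation ($\omega_t^k=p_k$), the same problem has $\mathcal E(R)\sim c_*/R$.*

On this problem, under optimal tuning of both methods, $R$ rounds of Scheme II equal $(1+o(1))\log R/H$ rounds of full participation. Beyond quadratics, even this rate is lost.

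**Theorem 4.** *Let Assumption 2 hold and $w_0=0$. Give every device the objective $\frac12(w-1)^2+\frac12(w-1)_+^2$ on $\mathbb R$, so that $\mu=1$, $L=2$ and $w^*=1$. With exact gradients, for all learning rates in $[0,1/2]$, all $R$ and all probability vectors $a$,*
$$
w^*-\mathbb E\sum_ta_tw_t\ \ge\ \frac{\mathbb E(Z-1)_+}{2^E+1}>0.
$$

## 5 Related Work

Li et al. (2020) introduced Scheme II, proved its convergence on balanced data, and documented its instability otherwise. Fraboni et al. (2022) prove convergence for weights with a random sum under the rule $w_{t+1}=w_t+\sum_k\omega_t^k(\Phi_t^k(w_t)-w_t)$, and they identify $\operatorname{Var}(Z)$ as a source of slowdown. Their rule and (1) differ by the mean-zero term $(Z_t-1)w_t$, so our theorems describe the effect of that term. Wei and Shen (2021) compare sending models with sending differences over noisy channels.

Khaled and Richtárik (2019) study gradient descent with unbiased multiplicative noise on the iterate. They prove convergence to a neighborhood of the optimum when the relative noise variance is at most of order $\eta\mu$. A vanishing learning rate eventually violates this condition, and that is the regime we analyze.

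For normalized weights, Karimireddy et al. (2020) prove an $\Omega(1/R^2)$ lower bound on the loss of `FedAvg` with round-dependent learning rates. The deterministic part of our proof of Theorem 3(2) is an argument of the same type, with the constant made sharp. The vector $D$ appears in the first-order bias expansion of Mangold et al. (2025).

Heavy tails of random affine recursions go back to Kesten (1973) and Goldie (1991). Hodgkinson and Mahoney (2021) and Gürbüzbalaban et al. (2021) apply this theory to SGD with a constant learning rate. There the multiplicative noise scales with the learning rate, whereas in (1) it does not.

An entropy threshold for the law of large numbers is known for independent sums of random exponentials (Ben Arous et al., 2005) and for importance sampling (Chatterjee and Diaconis, 2018). We borrow the truncation and change of measure used in the latter work. The additional task here is to control overlapping products of all lengths at once, with arbitrary averaging weights, inside a nonlinear recursion.

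## 6 Conclusion

Unbiased aggregation does not by itself make `FedAvg` converge. When the weights have a random sum and the learning rate vanishes, the last iterate collapses. Averaging recovers only logarithmically many rounds of progress, at a rate set by $\mathbb E[Z\log Z]$, and on non-quadratic losses that progress can be toward the wrong point. Our constants are not uniform as $v\to0$, so the results do not describe the early rounds of a nearly balanced system. An analogue of Theorem 2 without Assumption 3 also remains open.

## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

Let $B=\max_{k,\xi}\|\nabla F_k(0,\xi)\|$ and $b=-\nabla F(0)$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. Note that $h_t\le E/L$. For $1\le j\le t$, put
$$
\sigma_{t,j}=\sum_{i=1}^{j-1}h_{t-i},\qquad q_{t,j}=h_{t-j}e^{-\mu\sigma_{t,j}}.
$$
Let $\rho_\theta=\mathbb EZ^\theta$. Jensen's inequality gives $\rho_\theta<1$ for $0<\theta<1$. Since $Z$ is bounded, we may differentiate at $\theta=1$:
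$$
\log\rho_\theta=(\theta-1)H+o(|\theta-1|). \tag{4}
$$

### A.2 Key Lemmas

The lemmas are proved in Section A.4.

**Lemma 1 (One round).** *Under Assumptions 1 and 2, the following hold for all $w$.*

*(a) $\|\Phi_t^k(w)\|\le e^{-\mu h_t}\|w\|+Bh_t$.*

*(b) $\big\|\Phi_t^k(w)-w+\sum_i\eta_{t,i}\nabla F_k(0,\xi_i)\big\|\le Lh_t(\|w\|+Bh_t)$, where the $\xi_i$ are the samples used.*

*(c) Under Assumption 3, there are a matrix $M_t$ and a vector $c_t$, depending only on the randomness of round $t$, such that*
$$
\|M_t\|\le Z_te^{-\mu h_t},\qquad\|c_t\|\le Z_tBh_t,
$$
$$
\mathbb EM_t=I-h_tA+O(h_t^2),\qquad\mathbb Ec_t=h_tb+O(h_t^2),
$$
$$
\Big\|\sum_k\omega_t^k\Phi_t^k(w)-M_tw-c_t\Big\|\le CZ_th_t\big(\|w\|^{1/2}+h_t^{1/2}\big).
$$
*For quadratic losses, the left side of the last inequality is zero.*

**Lemma 2 (Memory weights).** *For every schedule, $\sum_jq_{t,j}\le C$. For a regular schedule,*
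$$
q_{t,j}\le C\min\{h_{t-1},1/j\},\qquad\sum_jq_{t,j}\sqrt{h_{t-j}}\le C\sqrt{h_{t-1}}.
$$

**Lemma 3 (Fractional moments).** *Under Assumptions 1 and 2, for $0<\theta\le1$,*
$$
\mathbb E\|w_t\|^\theta\le\rho_\theta^t\|w_0\|^\theta+\sum_{j=1}^t\rho_\theta^j(Bq_{t,j})^\theta.
$$

### A.3 Completing the Proof of Theorem 1

*Part 1.* Apply Lemma 3 with $\theta=1/2$. Since $\rho_{1/2}<1$, $q_{t,j}\le h_{t-j}$ and $h_t\to0$, we get $\mathbb E\|w_t\|^{1/2}\to0$.

For the average, take $\theta=1-1/\log R$. Then $R^{-\theta}=e/R$, and (4) gives $(1-\rho_\theta)^{-1}\sim\log R/H$. Subadditivity of $y\mapsto y^\theta$ and Lemma 3 yield
$$
\mathbb E\|\bar w_R\|^\theta\le\frac{e}{R(1-\rho_\theta)}\Big(\|w_0\|^\theta+\sum_{s<R}(Bh_s)^\theta\Big).
$$
If $h_t\log t\to0$, then $\frac1R\sum_{s<R}Bh_s=\varepsilon_R/\log R$ with $\varepsilon_R\to0$. By concavity and $(\log R)^{1-\theta}\to1$, the right side is at most $C(\|w_0\|^\theta\log R/R+\varepsilon_R^\theta)$, which tends to zero. Markov's inequality concludes.

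*Part 2.* By Lemma 1(a), $\|w_t\|+B\sum_{s\ge t}h_s$ is a nonnegative supermartingale. So $\|w_t\|$ converges almost surely, and Part 1 identifies the limit as zero.

*Part 3.* Write $w_{t+1}=Z_tw_t+\Delta_t$. Lemma 1(b) gives
$$
\|\Delta_t\|\le Ch_t(1+\|w_t\|),\qquad\|\mathbb E_t\Delta_t-h_tb\|\le Ch_t(\|w_t\|+h_t). \tag{5}
$$
Here $b\ne0$ because $w^*\ne0$. Let $V(w)=\langle b,w\rangle+\|w\|^2$. Expanding the square and using (5),
$$
\mathbb E_tV(w_{t+1})-V(w_t)\ge h_t\|b\|^2+(v-Ch_t)\|w_t\|^2-Ch_t\|w_t\|-Ch_t^2.
$$
Once $Ch_t\le v/2$, the last three terms sum to at least $-C'h_t^2$. Hence there is a deterministic $t_0$ such that
$$
\mathbb E_tV(w_{t+1})-V(w_t)\ge\tfrac12\|b\|^2h_t\qquad(t\ge t_0). \tag{6}
$$

Fix $r$, and let $T$ be the first $t\ge t_0$ with $\|w_t\|>r$. Since $Z$ is bounded, Lemma 1(a) bounds the stopped process $w_{t\wedge T}$ by a deterministic constant. Summing (6) up to $t\wedge T$ and letting $t\to\infty$ gives $\mathbb E\sum_{t_0\le t<T}h_t<\infty$. As $\sum_th_t=\infty$, we have $T<\infty$ almost surely. This holds for every integer $r$, so $\limsup_t\|w_t\|=\infty$.

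Without stopping, (6) gives $\mathbb EV(w_t)\to\infty$, so $s_t:=(\mathbb E\|w_t\|^2)^{1/2}\to\infty$. The triangle inequality in $L^2$ and (5) give
$$
\big|s_{t+1}-\sqrt{1+v}\,s_t\big|\le Ch_t(1+s_t).
$$
Thus $s_{t+1}/s_t\to\sqrt{1+v}$. The growth rate follows from $\frac\mu2\|w-w^*\|^2\le F(w)-F^*\le\frac L2\|w-w^*\|^2$.

*Part 4.* Lemma 1(c) gives $\|\mathbb EM_t\|\le e^{-\mu h_t}$ and $(\mathbb EM_t)w^\circ+\mathbb Ec_t=w^\circ+O(h_t^2)$. Since $\mathbb E\|w_t\|^{1/2}\to0$, it also gives
$$
\|\mathbb Ew_{t+1}-w^\circ\|\le e^{-\mu h_t}\|\mathbb Ew_t-w^\circ\|+\delta_th_t,\qquad\delta_t\to0.
$$
Unroll this from a time $t_1$. Using $\sum_th_t=\infty$ and Lemma 2, the upper limit of the left side is at most $C\sup_{t\ge t_1}\delta_t$. Let $t_1\to\infty$. ∎

### A.4 Deferred Proofs of Key Lemmas

*Proof of Lemma 1.* A local step with rate $\eta\le1/L$ is $(1-\eta\mu)$-Lipschitz and moves the origin by at most $\eta B$. This proves (a), and it shows that all intermediate iterates have norm at most $\|w\|+Bh_t$. Smoothness then gives (b).

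For (c), replace each gradient by $\nabla F_k(0,\xi)+A_{k,\xi}w$, and let $w\mapsto M_tw+c_t$ be the resulting aggregated map. The norm bounds follow as in (a). The expectations follow by expanding the product of the $E$ affine steps.

The error in each gradient is at most $\min\{2L\|w\|,C\}\le C\|w\|^{1/2}$. The affine steps are nonexpansive, so the $E$ errors add up to at most $Ch_t(\|w\|+Bh_t)^{1/2}$ on each device. Summing with the weights $\omega_t^k$ finishes the proof. ∎

*Proof of Lemma 2.* On $[0,E/L]$ we have $h\le C(1-e^{-\mu h/2})$. Telescoping gives
$$
\sum_jh_{t-j}e^{-\mu\sigma_{t,j}/2}\le C, \tag{7}
$$
and hence $\sum_jq_{t,j}\le C$. Condition (2) says that $q_{t,j}\le\Lambda q_{t,i}$ for $i\le j$. Taking $i=1$ gives $q_{t,j}\le\Lambda h_{t-1}$, and averaging over $i\le j$ gives $q_{t,j}\le C/j$. Finally,
$$
q_{t,j}\sqrt{h_{t-j}}=\sqrt{q_{t,j}}\;h_{t-j}e^{-\mu\sigma_{t,j}/2},
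$$
so the last claim follows from (7). ∎

*Proof of Lemma 3.* By Lemma 1(a),
$$
\|w_{t+1}\|^\theta\le Z_t^\theta\big(e^{-\theta\mu h_t}\|w_t\|^\theta+(Bh_t)^\theta\big).
$$
The variable $Z_t$ is independent of $w_t$. Take expectations and iterate. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

### B.1 Additional Notation

Define the affine process $u_0=0$, $u_{t+1}=M_tu_t+c_t$. Sorting its terms by age gives
$$
u_t=\sum_{j=1}^tX_{t,j},\qquad X_{t,j}=M_{t-1}\cdots M_{t-j+1}\,c_{t-j}.
$$
With $\Pi_{t,j}=Z_{t-1}\cdots Z_{t-j}$, Lemma 1(c) gives
$$
\|X_{t,j}\|\le Bq_{t,j}\Pi_{t,j}. \tag{8}
$$

Let $S_j$ be a random walk whose increments have the size-biased law of $\log Z$, that is, $\mathbb E\varphi(S_1)=\mathbb E[Z\varphi(\log Z);\,Z>0]$. The increments have mean $H$. They have finite variance because $Z\log^2Z$ is bounded. By (8) and independence, for every Borel set $J\subset[-\infty,\infty)$,
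$$
\mathbb E\big[\|X_{t,j}\|;\ \log\Pi_{t,j}\in J\big]\le Bq_{t,j}\,\mathbb P(S_j\in J). \tag{9}
$$

### B.2 Key Lemmas

**Lemma 4 (Linearization).** *In the setting of Theorem 2, for $t\ge1$ and $0\le n\le t$,*
$$
\mathbb E\|w_t-u_t\|\le C\sqrt{h_{t-1}},\qquad\Big\|\sum_{j\le n}\mathbb EX_{t,j}-x(h_{t-1}+\dots+h_{t-n})\Big\|\le C\sqrt{h_{t-1}}.
$$

**Lemma 5 (Ages near the cutoff carry little weight).** *For $\ell,\zeta\ge0$, let*
$$
P_j(\ell,\zeta)=\mathbb P\big(|S_j-jH|+5\log j+\zeta\ge|jH-\ell|\big).
$$
*For a regular schedule, uniformly in $\ell$,*
$$
\sum_jq_{t,j}P_j(\ell,\zeta)\le C\big(\sqrt{h_{t-1}}+\zeta h_{t-1}\big).
$$

### B.3 Completing the Proofs

*Proof of Theorem 2.* Only indices with $a_t>0$ matter. Put
$$
\ell_t=\log(1/a_t),\qquad\bar h=\sum_ta_th_{t-1},\qquad\zeta=\log(1+1/\bar h).
$$
Then $e^{-\zeta}\le\bar h\le C\sqrt{\bar h}$ and $\zeta\bar h\le C\sqrt{\bar h}$. Also $\sum_ta_t\sqrt{h_{t-1}}\le\sqrt{\bar h}$. Lemma 5 therefore gives
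$$
W:=\sum_ta_t\sum_jq_{t,j}P_j(\ell_t,\zeta)\le C\sqrt{\bar h}.
$$
By Lemma 4, it suffices to compare $\sum_ta_tu_t$ with $\sum_ta_t\sum_{j\le n_t}\mathbb EX_{t,j}$. Write
$$
\sum_ta_tu_t=\sum_{t,j}a_tX_{t,j}=U_{\rm low}+U_{\rm mid}+U_{\rm high},
$$
where a term is assigned according to whether $a_t\Pi_{t,j}$ lies in $[0,j^{-5}]$, $(j^{-5},e^\zeta]$ or $(e^\zeta,\infty)$.

*Step 1: high terms are absent.* For fixed $t$, the sequence $j\mapsto\Pi_{t,j}$ is a nonnegative martingale with mean one. Doob's maximal inequality and a union bound over $t$ give
$$
\mathbb P(U_{\rm high}\ne0)\le\sum_ta_te^{-\zeta}\le C\sqrt{\bar h}.
$$

*Step 2: middle terms are small.* By (9),
$$
\mathbb E\|U_{\rm mid}\|\le B\sum_{t,j}a_tq_{t,j}\,\mathbb P(\ell_t-5\log j<S_j\le\ell_t+\zeta).
$$
On this event $|S_j-\ell_t|\le5\log j+\zeta$, so its probability is at most $P_j(\ell_t,\zeta)$. Hence $\mathbb E\|U_{\rm mid}\|\le BW$.

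*Step 3: the mean of the low terms.* Let $X'_{t,j}=X_{t,j}\mathbb 1\{a_t\Pi_{t,j}\le j^{-5}\}$. If $j\le n_t$, then $jH\le\ell_t$, and (9) gives
$$
\|\mathbb EX'_{t,j}-\mathbb EX_{t,j}\|\le Bq_{t,j}\,\mathbb P(S_j>\ell_t-5\log j)\le Bq_{t,j}P_j(\ell_t,\zeta).
$$
If $n_t<j\le t$, then $jH>\ell_t$, and
$$
\|\mathbb EX'_{t,j}\|\le Bq_{t,j}\,\mathbb P(S_j\le\ell_t)\le Bq_{t,j}P_j(\ell_t,\zeta).
$$
Therefore
$$
\Big\|\mathbb EU_{\rm low}-\sum_ta_t\sum_{j\le n_t}\mathbb EX_{t,j}\Big\|\le BW.
$$

*Step 4: the low terms concentrate.* Fix an age $j$ and let $Y_j=\sum_{t\ge j}a_tX'_{t,j}$. Summands whose indices differ by at least $j$ use disjoint rounds and are independent. Moreover, by (8),
$$
\|a_tX'_{t,j}\|^2\le B^2q_{t,j}^2\,j^{-5}a_t\Pi_{t,j}.
$$
Since $q_{t,j}^2\le Ch_{t-1}$ and $\mathbb E\Pi_{t,j}=1$,
$$
\mathbb E\|Y_j-\mathbb EY_j\|^2\le(2j-1)\sum_t\mathbb E\|a_tX'_{t,j}\|^2\le Cj^{-4}\bar h.
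$$
Summing square roots over $j$ gives $\mathbb E\|U_{\rm low}-\mathbb EU_{\rm low}\|\le C\sqrt{\bar h}$.

The function $\min\{1,\|\cdot\|\}$ is subadditive, so the four steps and Lemma 4 prove (3). ∎

*Proof of Corollary 1.* Take $a_t=1/R$. The right side of (3) tends to zero. Fix $\varepsilon>0$. For large $R$ and $t\in[\varepsilon R,R]$, we have $n_t=\lfloor\log R/H\rfloor$. Also $h_{t-j}\log R\to c$ uniformly over these $t$ and over $j\le n_t$. Thus $\tau_t\to c/H$ uniformly on this range. The curve $x$ is bounded and continuous on $[0,\infty]$, and the remaining indices have total weight at most $\varepsilon$. ∎

### B.4 Deferred Proofs of Key Lemmas

*Proof of Lemma 4.* Lemmas 2 and 3 and condition (2) give $\mathbb E\|w_s\|^{1/2}\le C\sqrt{h_{s-1}}\le C\sqrt{h_s}$ for $s\ge1$. Also $w_0=0$. Lemma 1(c) then yields
$$
\mathbb E\|w_{s+1}-u_{s+1}\|\le e^{-\mu h_s}\mathbb E\|w_s-u_s\|+Ch_s^{3/2}.
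$$
Unrolling gives $\mathbb E\|w_t-u_t\|\le C\sum_jq_{t,j}\sqrt{h_{t-j}}$, and Lemma 2 proves the first bound.

By independence, $\sum_{j\le n}\mathbb EX_{t,j}$ is obtained from zero by applying the maps $y\mapsto(\mathbb EM_s)y+\mathbb Ec_s$ for $s=t-n,\dots,t-1$. Each map is $e^{-\mu h_s}$-Lipschitz. Since $x'=b-Ax$ and both $x$ and $x''$ are bounded, each map sends $x(\tau)$ to $x(\tau+h_s)+O(h_s^2)$, uniformly in $\tau$. The accumulated error is at most $C\sum_jq_{t,j}h_{t-j}\le C\sqrt{h_{t-1}}$. ∎

*Proof of Lemma 5.* Write $h=h_{t-1}$ and $n=\ell/H$, a real number. At most $1+4\zeta/H$ integers satisfy $|jH-\ell|\le2\zeta$. By Lemma 2, they contribute at most $C(1+\zeta)h$.

For every other $j$, the event defining $P_j$ forces
$$
|S_j-jH|+5\log j\ge H|j-n|/2.
$$
The left side has second moment at most $Cj$, so $P_j\le C\min\{1,j/(j-n)^2\}$. Lemma 2 gives $q_{t,j}\le C\sqrt{h/j}$. It remains to bound
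$$
\sum_{j\ge1}j^{-1/2}\min\Big\{1,\frac j{(j-n)^2}\Big\}
$$
uniformly in $n\ge0$. If $j\le n/2$ or $j\ge2n$, the summand is at most $4j^{-3/2}$. The remaining range is empty unless $n>1/2$, and then it contributes at most
$$
\sqrt{2/n}\,\sum_j\min\Big\{1,\frac{2n}{(j-n)^2}\Big\}\le Cn^{-1/2}(1+\sqrt n)\le C.\qquad∎
$$

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Key Lemmas

For quadratic losses, $w_t=u_t$. Because the samples are independent, the mean map $y\mapsto(\mathbb EM_t)y+\mathbb Ec_t$ is one round of full-participation, full-gradient `FedAvg`. The next two lemmas bound what $n$ such rounds can achieve.

**Lemma 6 (A good block of rounds).** *For a quadratic problem, use $h_r=2/(\lambda r+2L)$ in rounds $r=0,\dots,n-1$, split equally among the local steps. Let $y_n$ be the result of applying the mean maps to zero. Then*
$$
\limsup_nn\|y_n-w^*\|\le c_*,\qquad\mathbb E\|M_{n-1}\cdots M_0w\|\le Cn^{-2}\|w\|\quad\text{for all }w.
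$$

**Lemma 7 (No block does better).** *For the problem in Theorem 3(2), there are numbers $e_n>0$ with $\liminf_nne_n\ge c_*>0$ and the following property. Any sequence of at most $n$ mean maps, with arbitrary rates in $[0,1/2]$, takes zero to a point $y\le w^*-e_n$.*

Together, the two lemmas prove the statement about full participation in Theorem 3(2).

### C.2 Completing the Proof of Theorem 3

*Upper bound.* Fix $\varepsilon\in(0,1)$, and set
$$
n=\lfloor(1-\varepsilon)\log R/H\rfloor,\qquad m=\lfloor R/n\rfloor.
$$
Repeat the block of Lemma 6 $m$ times and output $\hat w=\frac1m\sum_{i=1}^mw_{in}$.

Write $w_{in}=Q_iw_{(i-1)n}+Y_i$, where $w\mapsto Q_iw+Y_i$ is the affine map of block $i$. The pairs $(Q_i,Y_i)$ are iid, and $\mathbb EY_i=y_n$. Lemmas 2 and 3 give $\mathbb E\|w_t\|\le C$. Hence, by Lemma 6,
$$
\mathbb E\|\hat w-w^*\|\le\frac C{n^2}+\frac{c_*+o(1)}n+\mathbb E\Big\|\frac1m\sum_i(Y_i-y_n)\Big\|. \tag{10}
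$$

By (4), we can choose $\delta\in(0,1]$ with $\log\rho_{1+\delta}\le(1+\varepsilon)\delta H$. Minkowski's inequality, (8) and Lemma 2 give
$$
\mathbb E\|Y_1\|^{1+\delta}\le C\rho_{1+\delta}^n\le CR^{\delta(1-\varepsilon^2)}.
$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\chi_i|^p\le2\sum_i\mathbb E|\chi_i|^p$ for independent centered real variables $\chi_i$ and $1\le p\le2$. Applying it to each coordinate,
$$
\mathbb E\Big\|\frac1m\sum_i(Y_i-y_n)\Big\|^{1+\delta}\le Cm^{-\delta}R^{\delta(1-\varepsilon^2)}\le Cn^\delta R^{-\delta\varepsilon^2}.
$$
So the last term in (10) is $o(1/\log R)$, and $\limsup_R\mathcal E(R)\log R\le c_*H/(1-\varepsilon)$. Let $\varepsilon\to0$.

*Lower bound.* In the example, $M_t\ge0$ and $c_t\ge0$, so every $X_{t,j}$ is nonnegative. Fix $\varepsilon>0$ and put $n=\lceil(1+\varepsilon)\log R/H\rceil$. For any schedule and weights, write
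$$
\sum_ta_tw_t=U_{\rm new}+U_{\rm old},
$$
where $U_{\rm new}$ collects the terms of age $j\le n$ and $U_{\rm old}$ collects the rest. Lemma 7 gives $\mathbb EU_{\rm new}\le w^*-e_n$.

By (4), choose $\delta\in(0,1)$ such that $\theta=1-\delta$ satisfies $(1+\varepsilon)\log\rho_\theta\le-(1+\varepsilon/2)\delta H$. Using (8), $q_{t,j}\le E/L$ and $\sum_ta_t^\theta\le R^\delta$,
$$
\mathbb E\min\{1,U_{\rm old}\}\le\mathbb EU_{\rm old}^\theta\le C\sum_ta_t^\theta\sum_{j>n}\rho_\theta^j\le\frac{C}{1-\rho_\theta}R^{-\delta\varepsilon/2}.
$$
Here $w^*=2p_1/(1+p_1)\le1$ and $U_{\rm new}\ge0$, so
$$
|U_{\rm new}+U_{\rm old}-w^*|\ge(w^*-U_{\rm new})_+-\min\{1,U_{\rm old}\}.
$$
Taking expectations gives an error of at least $e_n-o(1/\log R)$, uniformly over schedules and weights. Thus $\liminf_R\mathcal E(R)\log R\ge c_*H/(1+\varepsilon)$. Let $\varepsilon\to0$. ∎

### C.3 Proof of Theorem 4

All devices share the same local map $\Phi_t$, so $w_{t+1}=Z_t\Phi_t(w_t)$. Local steps never cross $1$, and therefore
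$$
\Phi_t(w)-1=\alpha(w-1)-(\alpha-\alpha')(w-1)_+,
$$
where $\alpha=\prod_i(1-\eta_{t,i})$ and $\alpha'=\prod_i(1-2\eta_{t,i})$. Put $\gamma=2^{-E}$. Then $\alpha\ge\gamma$ and $\alpha'\le\alpha^2$, so $\alpha-\alpha'\ge\gamma(1-\alpha)$.

Let $d_t=1-\mathbb Ew_t$ and $\beta=\mathbb E(Z-1)_+\in(0,1)$. Taking expectations,
$$
d_{t+1}\ge\alpha d_t+\gamma(1-\alpha)\,\mathbb E(w_t-1)_+.
$$
In particular, $d_t\ge0$ for all $t$. For $t\ge1$, the iterate $w_t$ is $Z_{t-1}$ times an independent variable with mean $1-d_t$. Jensen's inequality, conditionally on $Z_{t-1}$, gives
$$
\mathbb E(w_t-1)_+\ge\mathbb E\big(Z(1-d_t)-1\big)_+\ge(\beta-d_t)_+.
$$
This also holds at $t=0$, where $d_0=1$. Hence $d_{t+1}\ge\psi(d_t)$, with
$$
\psi(y)=\alpha y+\gamma(1-\alpha)(\beta-y)_+.
$$
The function $\psi$ is nondecreasing because $\alpha\ge\gamma$. It fixes $\gamma\beta/(1+\gamma)=\beta/(2^E+1)$ for every value of $\alpha$. By induction, $d_t\ge\beta/(2^E+1)$ for all $t$. Averaging over $t$ proves the theorem. ∎

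### C.4 Deferred Proofs of Key Lemmas

*Proof of Lemma 6.* Consider a round with total rate $h$, and let $\hat A_k$ be the average of the $E$ sample Hessians used by device $k$. Then
$$
M=\sum_k\omega^k(I-h\hat A_k)+O(h^2).
$$
For a unit vector $w$, the inequality $\sqrt{1+y}\le1+y/2$ gives $\|(I-h\hat A_k)w\|\le1-h\,w^\top\hat A_kw+h^2L^2/2$. Therefore, for every $w$,
$$
\mathbb E\|Mw\|\le(1-\lambda h+Ch^2)\|w\|. \tag{11}
$$
With $s=r+2L/\lambda$, we have $\lambda h_r=2/s$. Applying (11) to successive independent rounds gives the factor $\prod_{r<n}(1-2/s+C/s^2)\le Cn^{-2}$.

Next, with $\eta=h/E$, the mean map moves $w^*$ by
$$
-\eta\sum_kp_k\sum_{l=0}^{E-1}(I-\eta\nabla^2F_k)^l\nabla F_k(w^*)=\frac{E-1}{2E}h^2D+O(h^3),
$$
because $\sum_kp_k\nabla F_k(w^*)=0$. Combining this with (11),
$$
\|y_{r+1}-w^*\|\le\Big(1-\frac2s+\frac C{s^2}\Big)\|y_r-w^*\|+\frac{c_*}{s^2}+\frac C{s^3}.
$$
Let $z_r=s\|y_r-w^*\|$. For every $\varepsilon\in(0,1)$ and all large $r$,
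$$
z_{r+1}\le\Big(1-\frac{1-\varepsilon}s\Big)z_r+\frac{c_*+\varepsilon}s.
$$
Since $\sum_r1/s=\infty$, it follows that $\limsup_rz_r\le(c_*+\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

*Proof of Lemma 7.* In this example,
$$
\lambda=1+p_1,\qquad w^*=\frac{2p_1}{1+p_1},\qquad|D|=\frac{2p_1(1-p_1)}{1+p_1}>0.
$$
A mean map with local rate $\eta$ sends the deficit $e=w^*-y$ to $\alpha(\eta)e+g(\eta)$, where
$$
\alpha(\eta)=p_1(1-2\eta)^E+(1-p_1)(1-\eta)^E,\qquad g(\eta)=|D|\,\eta\sum_{l=0}^{E-1}\big[(1-\eta)^l-(1-2\eta)^l\big].
$$
On $[0,1/2]$ these functions satisfy
$$
\alpha(\eta)\ge\max\{0,1-E\lambda\eta\},\qquad g(\eta)\ge|D|\eta^2,\qquad g(\eta)=\tbinom E2|D|\eta^2(1+O(\eta)).
$$

Let $\varphi(e)=\min_{0\le\eta\le1/2}\{\alpha(\eta)e+g(\eta)\}$. This function is nondecreasing, and $0<\varphi(e)\le e$ for $e>0$. Define $e_0=w^*$ and $e_{n+1}=\varphi(e_n)$. By induction, any sequence of at most $n$ mean maps leaves a deficit of at least $e_n$.

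A minimizing $\eta$ does at least as well as $\eta=0$. Hence $|D|\eta^2\le E\lambda\eta e$, which gives $\eta=O(e)$. For small $e$, therefore,
$$
\varphi(e)\ge e-E\lambda\eta e+(1-Ce)\tbinom E2|D|\eta^2\ge e-(1+C'e)\frac{e^2}{c_*}.
$$
The last step minimizes the quadratic in $\eta$ and uses $c_*=4\binom E2|D|/(E\lambda)^2$.

If $e_n$ has a positive limit, then $ne_n\to\infty$. Otherwise $e_n\to0$, and the display gives $1/e_{n+1}-1/e_n\le1/c_*+o(1)$. In both cases $\liminf_nne_n\ge c_*$. ∎
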